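# Averaged SGD with Dependent Heavy-Tailed Regressors: Failure of the Nagaev Bound and the Tail That Replaces It

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear regression with independent heavy-tailed data, Lou, Zhu and Wu (2022) proved a Nagaev type inequality for averaged stochastic gradient descent (ASGD). At fixed accuracy, their failure probability after $T$ steps is polynomially small. We show that this does not extend to regressors with geometrically decaying dependence, even when the errors are independent and Gaussian.

Take a fixed batch size $B$, step sizes $\eta_0t^{-\alpha}$ with $0\le\alpha<1$, and scalar AR(1) regressors with coefficient $\rho\in(0,1)$ and Student $t_\nu$ innovations, $\nu>2$. If $\alpha\nu>2$, the failure probability is $\exp\{-(\nu+o(1))\sqrt{B\log(1/\rho)\log T}\}$. If $\alpha\nu<2$, which includes every constant step size, ASGD diverges in probability.

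We also prove upper bounds in any fixed dimension. They hold for stationary causal regressors with $2\psi>2/\alpha$ moments, whose dependence at lag $k$ decays like $e^{-\gamma k^b}$ or like $k^{-\beta}$ with $\beta\ge1$. The errors are i.i.d., independent of the regressors, and have more than two moments. Examples show that the exponents in these bounds cannot be increased.

**Keywords:** Stochastic gradient descent, heavy tails, weak dependence, Nagaev inequality, lower bounds.

## 1. Introduction

Stochastic gradient descent (SGD) processes observations in the order of their arrival, and averaging its iterates gives an asymptotically efficient estimate under standard conditions (Polyak and Juditsky, 1992). A data stream is often seen only once, so the probability that a single run fails is a basic measure of performance.

Lou, Zhu and Wu (2022) bounded this probability in a linear model with i.i.d. observations. They assume $q>2$ moments for the errors, sufficiently many moments for the regressors, and a sufficiently large mini-batch. For constant or polynomially decaying steps, and apart from an initialization term, their bound on the average $\bar\theta_T$ is

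$$
\mathbb P(|\bar\theta_T-\theta^\star|>x)\le Ce^{-cTx^2}+\frac{C}{T^{q-1}x^q}. \tag{1}
$$

At fixed accuracy, $O(\delta^{-1/(q-1)})$ steps therefore give confidence $1-\delta$. They also show that a polynomial dependence on $\delta$ is unavoidable. Li et al. (2025) develop related bounds in high dimension.

Streaming regressors are usually serially dependent. For partial sums, Nagaev type inequalities survive weak dependence (Liu, Xiao and Wu, 2013). Moreover, the proof of (1) conditions on the regressors and applies Nagaev's inequality to the errors. Both facts suggest the following question: *does (1) remain true for weakly dependent regressors, perhaps with more moments and a larger batch?*

The answer is no, for every finite number of moments and every fixed batch size. In an AR(1) sequence with coefficient $e^{-\gamma}$, an innovation of size $e^L$ remains visible for about $L/(B\gamma)$ batches. Each of these batches overshoots, and together they multiply the error by about $\exp\{L^2/(B\gamma)\}$. An early innovation with $L\approx\sqrt{B\gamma\log T}$ thus spoils an average of $T$ iterates. If the tail index is $\nu$, its probability is about $e^{-\nu L}$, which exceeds every negative power of $T$.

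Earlier work on dependent data obtains moment or tail bounds under stronger conditions. These include super-Lyapunov drift (Durmus et al., 2021), conditionally sub-Gaussian regressors (Shen, Zhang and Zhou, 2026), and finite-state Markov noise with bounded multiplicative part (Agrawal, Maguluri and Zubeldia, 2026). Multiplicative noise is known to make tails heavier even for independent data (Gürbüzbalaban, Şimşekli and Zhu, 2021; Chen, Maguluri and Zubeldia, 2023).

The closest work is Li and Wu (2026). They show that temporal persistence can remove every positive stationary moment of least-squares SGD while a Gaussian approximation remains valid. The absence of moments does not determine the failure probability of an average at a given accuracy. To our knowledge, the matching bounds on that probability given here are new.

**Contribution.** For regressors with $2\psi$ moments and steps $\eta_0t^{-\alpha}$ with $1/\psi<\alpha<1$, we determine the worst-case decay exponent of the failure probability at fixed accuracy.

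| Dependence at lag $k$ | Worst-case failure probability |
|---|---|
| $e^{-\gamma k}$ | $\exp\{-(2\psi+o(1))\sqrt{B\gamma\log T}\}$ |
| $k^{-\beta}$, $\beta\ge1$ | $(\log T)^{-\psi(2\beta+\alpha)+o(1)}$ |

Every smaller exponent is valid for the whole class, and every larger one fails for some member. The main technical step shows that, in the first row, no combination of innovations does more damage than a single one, to leading order.

For AR(1) regressors with $t_\nu$ innovations, we prove three further facts:

- Batches of size $o(\log T)$ do not restore a polynomial rate.
- For fixed $B$ and $\alpha\nu<2$, the average diverges.
- For fixed $B$ and $\alpha\nu>2$, discarding the first half of the iterates gives failure probability $T^{1-\alpha\nu/2+o(1)}$.

**Organization.** Section 2 gives the model and assumptions. Section 3 states the upper bounds and outlines their proof. Section 4 contains the examples and lower bounds. The proofs are in Section 5, and Section 6 lists remaining questions.

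## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean or operator norm, $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$, $u_+=\max(u,0)$ and $\log_+u=(\log u)_+$. Positive constants $C,c$ may change between occurrences. They may depend on the data distribution, the dimension and the parameters of the algorithm, but never on $T$ or $x$.

### 2.2 Linear model setting

We observe

$$
y_i=X_i^\top\theta^\star+\epsilon_i,\qquad X_i=g(\xi_i,\xi_{i-1},\ldots)\in\mathbb R^p,
$$

where $g$ is measurable and $(\xi_j)_{j\in\mathbb Z}$ are i.i.d. The errors $\epsilon_i$ are i.i.d. and independent of $(\xi_j)$.

The $t$-th batch is $\mathcal B_t=\{(t-1)B+1,\ldots,tB\}$, and $t(i)=\lceil i/B\rceil$ is the batch containing $i$. Put

$$
A_t=\frac1B\sum_{i\in\mathcal B_t}X_iX_i^\top,\qquad \mathcal E_t=\frac1B\sum_{i\in\mathcal B_t}X_i\epsilon_i.
$$

Mini-batch SGD for the squared loss starts from a deterministic $\theta_0$ and uses $\eta_t=\eta_0t^{-\alpha}$, where $\eta_0>0$ and $0\le\alpha<1$. Its error $\Delta_t=\theta_t-\theta^\star$ satisfies

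$$
\Delta_t=(I-\eta_tA_t)\Delta_{t-1}+\eta_t\mathcal E_t.
$$

We study the full average and the suffix average,

$$
\bar\theta_T=\frac1T\sum_{t=1}^T\theta_t,\qquad \tilde\theta_T=\frac1{\lceil T/2\rceil}\sum_{T/2<t\le T}\theta_t.
$$

### 2.3 Assumptions

**Assumption 1.** For some $2<q\le2\psi$, we have $\mathbb E\epsilon_i=0$, $\|\epsilon_i\|_q<\infty$ and $\|X_i\|_{2\psi}<\infty$. The matrix $\Sigma=\mathbb EX_iX_i^\top$ has smallest eigenvalue $\lambda>0$.

For $k\ge1$, define

$$
X_i^{(k)}=\mathbb E(X_i\mid\xi_{i-k+1},\ldots,\xi_i),\qquad d(k)=\|X_i-X_i^{(k)}\|_{2\psi}.
$$

**Assumption 2.** One of the following holds.

- **(E)** $d(k)\le C\exp(-\gamma k^b)$ for some $\gamma,b>0$.
- **(P)** $d(k)\le Ck^{-\beta}$ for some $\beta\ge1$.

**Remark 1.** This is the causal framework of Wu (2005). Condition (E) with $b=1$ is equivalent to geometric moment contraction. We impose no lower bound on $B$ and no upper bound on $\eta_0$.

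## 3. Main Results

### 3.1 Upper bounds under dependence

Under (E), define

$$
\Gamma(w)=\frac2B\int_0^\infty(w-\gamma u^b)_+\,du=\frac{2b\,w^{1+1/b}}{B(b+1)\gamma^{1/b}},
$$

and let $\Lambda$ be its inverse:

$$
\Lambda(s)=\left(\frac{B(b+1)\gamma^{1/b}}{2b}\,s\right)^{b/(b+1)}.
$$

For geometric decay, $\Gamma(w)=w^2/(B\gamma)$ and $\Lambda(s)=\sqrt{B\gamma s}$.

**Theorem 2 (full average).** Let Assumptions 1 and 2 hold, with $1/\psi<\alpha<1$. For every $\kappa\in(0,1)$ there are constants $C,c$ such that, whenever $Tx\ge2$,

$$
\mathbb P(|\bar\theta_T-\theta^\star|>x)\le Ce^{-cTx^2}+
\begin{cases}
C\exp\{-2\psi\kappa\,\Lambda(\log (Tx))\}&\text{under (E)},\\[2pt]
C(\log (Tx))^{-\kappa\psi(2\beta+\alpha)}&\text{under (P)}.
\end{cases} \tag{2}
$$

**Remark 3.** The exponents in (2) do not involve $q$, because the polynomial term of (1) is absorbed by the new term. Section 4 shows that both cases of (2) are false for every $\kappa>1$.

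**Theorem 4 (suffix average).** Let Assumption 1 and (E) hold, with $1/\psi<\alpha<1$. For all $T\ge1$ and $x>0$,

$$
\mathbb P(|\tilde\theta_T-\theta^\star|>x)\le Ce^{-cTx^2}+\frac{C}{T^{q-1}x^q}+CT^{1-\alpha\psi}. \tag{3}
$$

### 3.2 Technical overview and proof sketch

Let $\Pi_{m,t}=(I-\eta_tA_t)\cdots(I-\eta_{m+1}A_{m+1})$, with $\Pi_{t,t}=I$. Then

$$
\Delta_t=\Pi_{0,t}\Delta_0+\sum_{m=1}^t\eta_m\Pi_{m,t}\mathcal E_m. \tag{4}
$$

Following Lou, Zhu and Wu (2022), we condition on the regressors in (4). Their next step multiplies moment bounds for the independent factors of $\Pi_{m,t}$, which is not possible here. We use two pathwise estimates in its place. The first says that late products contract.

**Lemma 5.** Under the conditions of Theorem 2, for each integer $t_0\ge1$ there is an event $\Omega(t_0)$, determined by the regressors, with $\mathbb P(\Omega(t_0)^c)\le Ct_0^{1-\alpha\psi}$. On this event, for all $t\ge m\ge t_0$,

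$$
|\Pi_{m,t}|\le Ce^{-c(t^{1-\alpha}-m^{1-\alpha})},\qquad \sum_{\ell\ge m}|\Pi_{m,\ell}|\le Cm^\alpha.
$$

The constants do not depend on $t_0$.

The second estimate controls the total expansion. Since $A_t\succeq0$, we have $|I-\eta_tA_t|\le\max(1,\eta_t|A_t|)$. Hence

$$
|\Pi_{m,t}|\le e^G\quad\text{for all }m\le t,\qquad G:=\sum_{t\ge1}\log_+(\eta_t|A_t|). \tag{5}
$$

**Lemma 6 (main technical lemma).** Under the conditions of Theorem 2, for every $\kappa\in(0,1)$ and all $s>0$,

$$
\mathbb P(G>s)\le
\begin{cases}
C\exp\{-2\psi\kappa\Lambda(s)\}&\text{under (E)},\\
Cs^{-\kappa\psi(2\beta+\alpha)}&\text{under (P)}.
\end{cases}
$$

Under (E), we attach a weight to each interval of innovations. The largest total weight $W$ of a disjoint family has an exponential moment, by independence. We then distribute the mass $W$ over time so that every interval receives at least its weight. A convexity argument shows that the resulting bound on $G$ is largest when all the mass sits at one time. This is the AR(1) burst described in the introduction.

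Theorem 2 follows because the early iterates contribute roughly $e^G/T$ to the average.

## 4. Tightness of the Upper Bounds

Throughout this section $p=1$, the errors are standard normal, $\nu>2$, and $\theta_0$ and $\eta_0>0$ are arbitrary.

**Example A (autoregression).** Let $X_i=\rho X_{i-1}+\zeta_i$ be stationary, where $\rho=e^{-\gamma}\in(0,1)$ and the $\zeta_i$ are i.i.d. Student $t_\nu$. Put $a_k=\rho^k$. Since $X_i-X_i^{(k)}=\rho^kX_{i-k}$, condition (E) holds with $b=1$ whenever $2<2\psi<\nu$.

**Example M (moving maximum).** Let

$$
X_i=U_i+\sup_{k\ge0}a_k\zeta_{i-k}.
$$

Here the $U_i$ are uniform on $[0,1]$, $\mathbb P(\zeta_i>z)=z^{-\nu}$ for $z\ge1$, and all these variables are independent. For $2<2\psi<\nu$, the weights $a_k=e^{-\gamma k^b}$ give (E), and the weights $a_k=(k+1)^{-(1+2\psi\beta)/\nu}$ give (P). This is verified in Section 5.5.

### 4.1 Exact deviation on the logarithmic scale

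**Theorem 7.** Let $0\le\alpha<1$ and $T\to\infty$, and let $x=x_T$ satisfy $\sqrt{(\log T)/T}\le x\le T$.

(i) Consider Example A, or Example M with $a_k=e^{-\gamma k^b}$. The batch size may depend on $T$, provided that $B^b=o(\log T)$. Then

$$
\mathbb P(|\bar\theta_T-\theta^\star|>x)\ge\exp\{-(\nu+o(1))\Lambda(\log (Tx))\}=T^{-o(1)}.
$$

If $B$ is fixed and $\alpha\nu>2$, then

$$
\log\mathbb P(|\bar\theta_T-\theta^\star|>x)\sim-\nu\Lambda(\log (Tx)).
$$

(ii) In Example M with $a_k=(k+1)^{-(1+2\psi\beta)/\nu}$ and $B$ fixed, for large $T$,

$$
\mathbb P(|\bar\theta_T-\theta^\star|>x)\ge c(\log T)^{-2\psi\beta-\alpha\nu/2}.
$$

Taking $\nu$ close to $2\psi$ shows that no $\kappa>1$ is admissible in (2).

**Remark 8.** Fix $x$ and $B$. Let $T(x,\delta)$ be the first time from which the failure probability stays at most $\delta$. In Example A with $\alpha\nu>2$, Theorem 7 gives

$$
\log T(x,\delta)\sim\frac{\log^2(1/\delta)}{\nu^2B\log(1/\rho)}\qquad(\delta\to0).
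$$

In case (ii), $T(x,\delta)$ is at least exponential in a power of $1/\delta$.

We may take $\nu$ and $B$ as large, and $\eta_0$ as small, as Lou, Zhu and Wu (2022) require. Serial independence of the regressors is then the only hypothesis of theirs that fails.

### 4.2 Divergence and the limits of burn-in

**Theorem 9.** Consider Example A with $B$ fixed and $0\le\alpha<1$. Let $\hat\theta_T$ be either $\bar\theta_T$ or $\tilde\theta_T$.

(i) If $\alpha\nu<2$, then for every $0<c_0<(1/\nu-\alpha/2)^2/(B\gamma)$,

$$
\mathbb P\big(|\hat\theta_T-\theta^\star|>e^{c_0\log^2T}\big)\to1.
$$

(ii) If $\alpha\nu>2$, $s>0$ and $0<c_0<s^2/(B\gamma)$, then for large $T$,

$$
\mathbb P\big(|\hat\theta_T-\theta^\star|>e^{c_0\log^2T}\big)\ge T^{1-\alpha\nu/2-\nu s}.
$$

Part (i) covers every constant step size, however small, and every finite $\nu>2$.

For $\alpha\nu>2$, combine part (ii), letting $s\downarrow0$, with Theorem 4, letting $q=2\psi\uparrow\nu$. For all fixed $x>0$ and $K\ge0$, this gives

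$$
\mathbb P(|\tilde\theta_T-\theta^\star|>xT^K)=T^{1-\alpha\nu/2+o(1)}.
$$

Taking $\nu$ close to $2\psi$, we see that the last term of (3) has the best possible exponent. It also cannot be multiplied by any negative power of $x$.

## 5. Proofs

### 5.1 Some useful lemmas

In the next lemma, part (a) is Corollary 1.8 of Nagaev (1979) for $s>2$, and follows from von Bahr and Esseen (1965) for $s\le2$. Part (b) is due to Rosenthal (1970).

**Lemma 10.** Let $e_i$ be independent real random variables.

(a) If they are centered and $s>2$, then for $z>0$,

$$
\mathbb P\Big(\Big|\sum e_i\Big|>z\Big)\le C_sz^{-s}\sum\mathbb E|e_i|^s+2\exp\Big(-\frac{c_sz^2}{\sum\mathbb Ee_i^2}\Big).
$$

For $1<s\le2$, the bound holds without the exponential term.

(b) If they are nonnegative and $s\ge1$, then $\|\sum e_i\|_s\le C_s\{(\sum\mathbb Ee_i^s)^{1/s}+\sum\mathbb Ee_i\}$.

Suppose there are at most $N$ centered summands, with $\|e_i\|_\psi\le M$, and that $z\ge cNM$. The exponential term in (a) is then at most $2e^{-c'z/M}$, so

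$$
\mathbb P\Big(\Big|\sum e_i\Big|>z\Big)\le CN(M/z)^\psi. \tag{6}
$$

The next proof uses a standard telescoping of finite-memory approximations, as in Liu, Xiao and Wu (2013).

**Lemma 11.** Under Assumptions 1 and 2, for each $\sigma>0$,

$$
\mathbb P\Big(\Big|\sum_{i=1}^n(X_iX_i^\top-\Sigma)\Big|>\sigma n\Big)\le C_\sigma n^{1-\psi}.
$$

**Proof.** Both (E) and (P) imply $d(k)\le C/k$. It suffices to treat one matrix entry. Let $V_{i,j}$ be the centered version of that entry of

$$
X_i^{(2^j)}X_i^{(2^j)\top}-X_i^{(2^{j-1})}X_i^{(2^{j-1})\top},
$$

where the second product is omitted for $j=0$. Then $\sum_{j\ge0}V_{i,j}$ is the entry of $X_iX_i^\top-\Sigma$. Hölder's inequality gives $\|V_{i,j}\|_\psi\le C2^{-j}$.

The sum over $i\le n$ and all levels with $2^j>n$ has bounded $L^\psi$ norm. It exceeds $\sigma n/2$ in absolute value with probability at most $Cn^{-\psi}$.

For $2^j\le n$, cut $\{1,\ldots,n\}$ into consecutive blocks of length $2^j$, the last possibly shorter. There are at most $2n2^{-j}$ blocks. The block sums have bounded $L^\psi$ norms, and blocks of the same parity are independent. Applying (6) to each parity gives

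$$
\mathbb P\Big(\Big|\sum_{i\le n}V_{i,j}\Big|>\frac{\sigma n}{4(j+1)^2}\Big)\le C2^{-j}(j+1)^{2\psi}n^{1-\psi}.
$$

Sum over $j$. ∎

### 5.2 Proof of Lemma 5

Starting from $t_0$, set $h_j=\lceil t_j^\alpha\rceil$, $t_{j+1}=t_j+h_j$ and $J_j=(t_j,t_{j+1}]$. Note that $t_{j+1}\le2t_j$. Let $\Omega(t_0)$ be the event that

$$
\eta_\ell|A_\ell|\le1\ \text{ for all }\ell>t_0,\qquad \Big|\sum_{\ell\in J_j}(A_\ell-\Sigma)\Big|\le\frac{\lambda h_j}2\ \text{ for all }j\ge0.
$$

By Markov's inequality, stationarity and Lemma 11,

$$
\mathbb P(\Omega(t_0)^c)\le C\sum_{\ell>t_0}\ell^{-\alpha\psi}+C\sum_jh_j^{1-\psi}\le Ct_0^{1-\alpha\psi}.
$$

The last step uses $h_j^{1-\psi}\le C\sum_{\ell\in J_j}\ell^{-\alpha\psi}$.

Work on $\Omega(t_0)$, fix a block $J_j$, and put $F_\ell=\eta_\ell A_\ell$. On this block $\eta_0/(2h_j)\le\eta_\ell\le2\eta_0/h_j$. With $k_1=\eta_0\lambda/4$ and $k_2=3\eta_0\operatorname{tr}\Sigma$, we therefore have

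$$
0\preceq F_\ell\preceq I,\qquad \sum_{\ell\in J_j}F_\ell\succeq k_1I,\qquad \sum_{\ell\in J_j}|F_\ell|\le\sum_{\ell\in J_j}\operatorname{tr}F_\ell\le k_2.
$$

We use a classical excitation argument from adaptive filtering (see Guo, 1994). Given a vector $v$, put $v_\ell=\Pi_{t_j,\ell}v$ and $Q^2=\sum_{\ell\in J_j}|F_\ell^{1/2}v_{\ell-1}|^2$. Since $F_\ell^2\preceq F_\ell$,

$$
|v_{t_{j+1}}|^2\le|v|^2-Q^2.
$$

Cauchy–Schwarz gives $|v_\ell-v|\le\sqrt{k_2}\,Q$ throughout the block. Hence

$$
\sqrt{k_1}\,|v|\le\Big(\sum_{\ell\in J_j}|F_\ell^{1/2}v|^2\Big)^{1/2}\le(1+k_2)Q.
$$

Each full block thus contracts by a fixed factor smaller than one, and each single factor has norm at most one.

The function $t^{1-\alpha}$ increases by at most $2$ across a block. So $(m,t]$ contains at least $(t^{1-\alpha}-m^{1-\alpha})/2-2$ full blocks, which proves the first bound. For the second, note that $\ell^{1-\alpha}-m^{1-\alpha}$ is at least $c(\ell-m)m^{-\alpha}$ when $m\le\ell\le2m$, and at least $c\ell^{1-\alpha}$ when $\ell>2m$. ∎

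### 5.3 Proof of Lemma 6

**Case (E).** Put $D_{i,0}=X_i^{(1)}$ and $D_{i,k}=X_i^{(k+1)}-X_i^{(k)}$ for $k\ge1$. Then $X_i=\sum_kD_{i,k}$ almost surely. The variable $D_{i,k}$ depends only on $\xi_{i-k},\ldots,\xi_i$, and $\|D_{i,k}\|_{2\psi}\le Ce^{-\gamma k^b}$.

Fix $\gamma'\in(0,\gamma)$ and let $\phi(u)=\gamma'u^b$. For each integer interval $J=[i-k,i]$ with $i\ge1$ and $k\ge0$, define

$$
Z_J=2(k+1)^2e^{\phi(k)}\eta_{t(i)}^{1/2}|D_{i,k}|.
$$

Since $\alpha\psi>1$ and $\gamma'<\gamma$, we have $\sum_J\mathbb EZ_J^{2\psi}<\infty$. Since $\sum_k1/(2(k+1)^2)<1$,

$$
\eta_{t(i)}^{1/2}|X_i|\le\sup_{k\ge0}Z_{[i-k,i]}e^{-\phi(k)}. \tag{7}
$$

*Step 1: the heaviest disjoint family.* Let $W_j$ be the supremum of $\sum_{J\in\mathcal J}\log Z_J$ over finite families $\mathcal J$ of disjoint intervals with right endpoints at most $j$. The empty family is allowed and has value zero. Thus $W_j=0$ for $j\le0$, and $W_j$ increases to a limit $W$.

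Variables attached to disjoint intervals are independent. Summing over all finite disjoint families gives

$$
\mathbb Ee^{2\psi W}\le\sum_{\mathcal J}\prod_{J\in\mathcal J}\mathbb EZ_J^{2\psi}\le\prod_J\big(1+\mathbb EZ_J^{2\psi}\big)<\infty. \tag{8}
$$

*Step 2: distributing the weight.* Set $\mu_j=W_j-W_{j-1}\ge0$, so that $\sum_j\mu_j=W$. The interval $[i-k,i]$ can be appended to any family that ends by time $i-k-1$. Hence

$$
\log Z_{[i-k,i]}\le W_i-W_{i-k-1}=\sum_{j=i-k}^i\mu_j. \tag{9}
$$

*Step 3: comparison with a single burst.* If $W=0$, then (7) and (9) give $G=0$. Otherwise, since $\phi$ is nonnegative and increasing,

$$
\sum_{j=i-k}^i\mu_j-\phi(k)\le\sum_{j=i-k}^i\frac{\mu_j}W\big(W-\phi(k)\big)\le\sum_{j\le i}\frac{\mu_j}W\big(W-\phi(i-j)\big)_+.
$$

By (7) and (9), the last expression bounds $\log_+(\eta_{t(i)}^{1/2}|X_i|)$. As $|A_t|\le\max_{i\in\mathcal B_t}|X_i|^2$, we obtain

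$$
G\le2\sum_{j\ge1}\frac{\mu_j}W\sum_{t\ge t(j)}\ \max_{i\in\mathcal B_t,\ i\ge j}\big(W-\phi(i-j)\big)_+.
$$

In batch $t(j)+1+l$ we have $i-j\ge lB$. The inner sum is therefore at most

$$
W+\sum_{l\ge0}(W-\phi(lB))_+\le2W+\frac1B\int_0^\infty(W-\phi(u))_+\,du.
$$

Consequently,

$$
G\le4W+(\gamma/\gamma')^{1/b}\,\Gamma(W).
$$

Choose $\gamma'$ so that $(\gamma/\gamma')^{1/b}\kappa^{1+1/b}<1$. Since $\Lambda(s)=o(s)$, for large $s$ the event $G>s$ implies $W>\kappa\Lambda(s)$. Now apply (8) and Markov's inequality.

**Case (P).** Here put $D_{i,0}=X_i^{(1)}$ and $D_{i,j}=X_i^{(2^j)}-X_i^{(2^{j-1})}$ for $j\ge1$, and define

$$
Y_{i,j}=\log_+\big(4(j+1)^4\eta_{t(i)}|D_{i,j}|^2\big),\qquad w_j=(j+1)^{4\psi}2^{-2j\beta\psi}.
$$

As in (7), $|X_i|\le\sup_j2(j+1)^2|D_{i,j}|$, so $G\le\sum_{j\ge0}\sum_{i\ge1}Y_{i,j}$. For every $r\ge1$ we have $(\log_+u)^r\le C_ru^\psi$, and hence

$$
\mathbb EY_{i,j}^r\le C_rw_j\,i^{-\alpha\psi}.
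$$

Fix $r$ with $\alpha\psi<r<\psi(2\beta+\alpha)$. Let $R_{l,j}$ be the sum of $Y_{i,j}$ over $(l-1)2^j<i\le l2^j$. Minkowski's inequality gives

$$
\|R_{l,j}\|_r\le Cw_j^{1/r}\,2^j\,(l2^j)^{-\alpha\psi/r},
$$

where the case $l=1$ uses $\alpha\psi/r<1$. Since $\alpha\psi>1$,

$$
\sum_l\mathbb ER_{l,j}^r\le Cw_j2^{j(r-\alpha\psi)},\qquad \sum_l\mathbb ER_{l,j}=\sum_i\mathbb EY_{i,j}\le Cw_j.
$$

Blocks of the same parity are independent, so Lemma 10(b) yields

$$
\Big\|\sum_iY_{i,j}\Big\|_r\le C\big(w_j2^{j(r-\alpha\psi)}\big)^{1/r}+Cw_j.
$$

This is summable in $j$ by the choice of $r$. Thus $\mathbb EG^r<\infty$ for every $0<r<\psi(2\beta+\alpha)$, and Markov's inequality completes the proof. ∎

### 5.4 Proof of Theorems 2 and 4

Let $\mathcal T\subset\{1,\ldots,T\}$ be the set of averaged times, and let $z$ be $x$ times its cardinality. For an integer $t_0\ge1$, put

$$
S=\sum_{t\in\mathcal T}\Delta_t,\qquad N=\sum_{t\in\mathcal T}\ \sum_{t_0<m\le t}\eta_m\Pi_{m,t}\mathcal E_m,\qquad R=1+\sum_{m\le t_0}|\mathcal E_m|.
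$$

Note that $\mathbb ER\le Ct_0$. By enlarging $C$ in the theorems, we may assume that $x\ge T^{-1/2}$.

On $\Omega(t_0)$, Lemma 5 shows that $N=\sum_{i\le TB}c_i\epsilon_i$, where the vectors $c_i$ are determined by the regressors and $|c_i|\le C|X_i|$. Let $V=\sum_{i\le TB}|X_i|^2$. By Lemma 11, $\mathbb P(V>C_1T)\le CT^{1-\psi}$ for a suitable $C_1$.

On $\{V\le C_1T\}$, apply Lemma 10(a) conditionally to each coordinate of $N$. The contribution of $\{V>C_1T\}$ is at most its probability. By the conditional Chebyshev inequality, it is also at most $CT/z^2$. Therefore

$$
\mathbb P\big(|N|>z/2,\ \Omega(t_0)\big)\le Ce^{-cz^2/T}+CTz^{-q}+C\min(T^{1-\psi},Tz^{-2}). \tag{10}
$$

**Theorem 2.** Here $z=Tx\ge\sqrt T$, and we may assume that $z$ is large. We have $Tz^{-q}\le z^{2-q}$. Considering $T\ge z$ and $T<z$ separately shows that the minimum in (10) is at most $z^{-\min(\psi-1,1)}$.

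On $\Omega(t_0)$, (5) and Lemma 5 give $\sum_{t\ge m}|\Pi_{m,t}|\le Ct_0e^G$ for $0\le m\le t_0$. Hence $|S-N|\le Ct_0e^GR$ by (4).

Fix a small $\sigma>0$ and take $t_0=\lceil z^{\sigma/4}\rceil$. If also $R\le t_0^2$ and $G\le(1-\sigma)\log z$, then $|S-N|\le Cz^{1-\sigma/4}\le z/2$. Both $\mathbb P(R>t_0^2)$ and $\mathbb P(\Omega(t_0)^c)$ are polynomially small in $z$. We conclude that

$$
\mathbb P(|S|>z)\le Ce^{-cz^2/T}+Cz^{-c}+\mathbb P\big(G>(1-\sigma)\log z\big).
$$

Apply Lemma 6 with a parameter in $(\kappa,1)$, and take $\sigma$ small enough. The term $z^{-c}$ is absorbed by the second term of (2).

**Theorem 4.** We may assume that $T$ is large. Take $t_0=\lceil T/4\rceil$. On $\Omega(t_0)$, for $m\le t_0$ and $t>T/2$, we have $|\Pi_{m,t}|\le Ce^{G-c_1T^{1-\alpha}}$ for some $c_1>0$. Hence

$$
|S-N|\le CTR\,e^{G-c_1T^{1-\alpha}}.
$$

This is at most $z/2$ unless $G$ or $\log R$ exceeds $c_1T^{1-\alpha}/3$. By Lemma 6 and Markov's inequality, both events have probability smaller than every negative power of $T$. Adding (10) and $\mathbb P(\Omega(t_0)^c)\le CT^{1-\alpha\psi}$ gives (3). ∎

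### 5.5 Properties of the examples

We first verify the assumptions for Example M, with $\xi_i=(U_i,\zeta_i)$. Let $X_i'=U_i+\max_{l<k}a_l\zeta_{i-l}$. Since $a_0\zeta_i\ge1$,

$$
0\le X_i-X_i'\le\sup_{l\ge k}(a_l\zeta_{i-l}-1)_+.
$$

For $a\le1$ we have $\mathbb E(a\zeta_i-1)_+^{2\psi}\le a^\nu\nu/(\nu-2\psi)$. Therefore $\|X_i\|_{2\psi}<\infty$ and

$$
d(k)\le2\|X_i-X_i'\|_{2\psi}\le C\Big(\sum_{l\ge k}a_l^\nu\Big)^{1/(2\psi)}.
$$

This gives (E) or (P) for the stated weights.

During a burst, the factors $1-\eta_tA_t$ are negative, so large iterates could cancel in the average. The next lemma rules this out by varying one coordinate at a time, in the manner of Wegner (1981). The constants in Lemmas 12 and 13 do not depend on $B$ or on the time indices.

**Lemma 12 (no cancellation).** In either example, let $S=\sum_{t=T_0+1}^T\Delta_t$ and $0\le T_0<m\le\tau\le T-2$. Put $\omega=\min(1,\eta_{\tau+2})/B$. For $u\in(0,1)$,

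$$
\mathbb P\big(|S|<\tfrac12u^5\omega^3|\Pi_{m,\tau}|\big)\le Cu^{1/4}.
$$

**Proof.** We first show that, if $g_0,g_1$ are functions of $(X_j)_{j\ne i}$, then

$$
\mathbb P\big(|g_0+g_1X_i^2|<u|g_1|\big)\le Cu^{1/4}. \tag{11}
$$

For given $g_0,g_1$, the event confines $X_i$ to a set of Lebesgue measure at most $3\sqrt u$. In Example M, it suffices to condition on everything except $U_i$.

In Example A, put $\chi=\rho\zeta_i+\zeta_{i+1}$. The variables $(X_j)_{j\ne i}$ are functions of $\chi$ and $(\zeta_j)_{j\ne i,i+1}$. The pair $(\zeta_i,\chi)$ is independent of the latter innovations and has a bounded joint density. The part of the event on which $|\chi|\le u^{-1/4}$ thus has probability at most $Cu^{-1/4}\sqrt u$. Also $\mathbb P(|\chi|>u^{-1/4})\le Cu^{1/4}$. This proves (11).

Let $H_t=\sum_{\ell=t}^T\Pi_{t,\ell}$, which depends only on batches after $t$. We have

$$
\begin{aligned}
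H_{\tau+1}&=1+(1-\eta_{\tau+2}A_{\tau+2})H_{\tau+2},\\
H_m&=\sum_{t=m}^{\tau}\Pi_{m,t}+\Pi_{m,\tau}(1-\eta_{\tau+1}A_{\tau+1})H_{\tau+1}.
\end{aligned}
$$

Apply (11) to the first identity with an index in $\mathcal B_{\tau+2}$, and to the second with an index in $\mathcal B_{\tau+1}$. Outside an event of probability $Cu^{1/4}$,

$$
|H_{\tau+1}|\ge u\omega|H_{\tau+2}|,\qquad |H_m|\ge u\omega|\Pi_{m,\tau}H_{\tau+1}|,\qquad |1-\eta_{\tau+2}A_{\tau+2}|\le1/u,
$$

where the last bound is Markov's inequality.

If $|H_{\tau+2}|\le u/2$, the first identity gives $|H_{\tau+1}|\ge1/2$. Otherwise $|H_{\tau+1}|\ge u^2\omega/2$. In both cases,

$$
|H_m|\ge\tfrac12u^3\omega^2|\Pi_{m,\tau}|.
$$

Finally, fix $i\in\mathcal B_m$. By (11), $|X_i|\ge u$ except with probability $Cu^{1/4}$. By (4), $S$ is affine in $\epsilon_i$ with slope $\eta_mH_mX_i/B$. Conditioning on everything except $\epsilon_i$ gives $|S|\ge u\omega|H_mX_i|$ except with probability at most $u$. Combining these bounds proves the lemma. ∎

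**Lemma 13 (one burst).** Consider Example A, or Example M with $a_k=e^{-\gamma k^b}$. Let $j\ge1$, and let $L>0$ satisfy $n:=\lfloor(L/\gamma)^{1/b}/B\rfloor\ge1$. Put $m=t(j)$ and $\tau=m+n-1$, and let $h\ge(2/\eta_\tau)^{1/2}$. There is an event $\mathcal R_j$, independent of $\zeta_j$, with $\mathbb P(\mathcal R_j^c)\le CL^{1/b}h^{-2}$, such that

$$
\log|\Pi_{m,\tau}|\ge\Gamma(L)-4L\qquad\text{on }\mathcal R_j\cap\{\zeta_j>2he^L\}.
$$

**Proof.** Let $\mathcal R_j$ be the event that $X_{j+k}\ge a_k\zeta_j-h$ for all $0\le k<nB$. In Example M it always holds. In Example A, the variables $X_{j+k}-a_k\zeta_j$ do not involve $\zeta_j$ and have second moments at most $\Sigma$. Chebyshev's inequality and a union bound give the stated probability.

For $1\le l<n$ and $i\in\mathcal B_{m+l}$, we have $0<i-j<(l+1)B$. Put $L_l=L-\gamma((l+1)B)^b\ge0$. On the event in the lemma,

$$
X_i\ge2he^{L_l}-h\ge he^{L_l}.
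$$

It follows that $|1-\eta_{m+l}A_{m+l}|\ge2e^{2L_l}-1\ge e^{2L_l}$. Comparing the sum with an integral,

$$
\log|\Pi_{m,\tau}|\ge2\sum_{l\ge2}\big(L-\gamma(lB)^b\big)_+\ge\Gamma(L)-4L.\qquad∎
$$

### 5.6 Proof of Theorem 7

Let $S=\sum_{t\le T}\Delta_t$ and $z=Tx$, so that $\log z\asymp\log T$.

**(i)** Fix $\sigma>0$. Apply Lemma 13 with

$$
j=1,\qquad L=(1+\sigma)\Lambda(\log z),\qquad h=e^{\sigma L}.
$$

Here $L\asymp(B\log T)^{b/(b+1)}$. The condition $B^b=o(\log T)$ gives $L=o(\log z)$ and $n\to\infty$. Both $B$ and $\tau=n$ are at most $CL^{1/b}$. For large $T$, the hypotheses of Lemmas 12 and 13 therefore hold, $\omega\ge L^{-C}$, and $\mathbb P(\mathcal R_1)\ge1/2$.

The burst event in Lemma 13 has probability at least $ce^{-\nu(1+\sigma)L}$. Use Lemma 12 with $u=e^{-8\nu(1+\sigma)L}$. Its exceptional probability is at most $Ce^{-2\nu(1+\sigma)L}$, which is negligible in comparison. On the remaining part of the burst event,

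$$
\log|S|\ge\Gamma(L)-O(L)\ge(1+\sigma)\log z-o(\log z)>\log z.
$$

Hence $\mathbb P(|S|>z)\ge c\exp\{-\nu(1+\sigma)^2\Lambda(\log z)\}$. Since $\sigma$ is arbitrary, the lower bound follows.

For fixed $B$ and $\alpha\nu>2$, apply Theorem 2 with $q=2\psi\uparrow\nu$ and $\kappa\uparrow1$. Its Gaussian term is at most $CT^{-c}$ and is negligible. This gives the matching upper bound.

**(ii)** Put $\beta'=(1+2\psi\beta)/\nu$ and $n=\lceil\log z\rceil+1$. Consider the event that $\zeta_j>Kn^{\beta'+\alpha/2}$ for some $-n<j\le0$, where $K$ is a large constant. Its probability is of order

$$
n^{1-\nu\beta'-\alpha\nu/2}=n^{-2\psi\beta-\alpha\nu/2}.
$$

On this event, $X_i\ge K(2B)^{-\beta'}n^{\alpha/2}$ for $1\le i\le nB$. For $K$ large enough, $\eta_tA_t\ge1+e^2$ for all $t\le n$, and so $|\Pi_{1,n}|\ge z^2$.

Apply Lemma 12 with $m=1$, $\tau=n$ and $u=z^{-1/10}$. After removing an event of probability $Cz^{-1/40}$, we have $|S|\ge\frac12z^{3/2}\omega^3>z$. The removed probability is negligible because $n\asymp\log z$. ∎

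### 5.7 Proof of Theorem 9

In part (i), set $s=1/\nu-\alpha/2$. In both parts, choose $s'\in(0,s)$ with $c_0<s'^2/(B\gamma)$, and put

$$
L=s'\log T,\qquad M=\frac{T^{\alpha/2+s}}{\log T},\qquad h=\tfrac12Me^{-L}.
$$

Let $\mathcal I=\{j:T/2<t(j)\le3T/4\}$. For large $T$ we have $h\ge(2/\eta_T)^{1/2}$ and $n=O(\log T)$. Lemma 13 thus applies to each $j\in\mathcal I$, with $\tau\le T-2$ and $\mathbb P(\mathcal R_j^c)\le T^{-c}$. Define

$$
\pi_T=\sum_{j\in\mathcal I}\mathbb P(\zeta_j>M)\asymp T^{1-\alpha\nu/2-\nu s}(\log T)^\nu.
$$

Some $j\in\mathcal I$ has $\zeta_j>M$ with probability at least $1-e^{-\pi_T}$. Since $\mathcal R_j$ is independent of $\zeta_j$, the probability that $\mathcal R_j$ fails for some such $j$ is at most $\pi_TT^{-c}$.

Let $S$ be the sum of the errors averaged in $\hat\theta_T$. Apply Lemma 12 with $u=T^{-K}$ to each of the at most $T$ pairs $(m,\tau)$ that arise. Outside a further event of probability $CT^{1-K/4}$, a burst gives

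$$
\log|S|\ge\frac{s'^2\log^2T}{B\gamma}-O(\log T).
$$

Dividing $S$ by the number of averaged iterates changes only the $O(\log T)$ term. Hence, for every fixed $K$ and large $T$,

$$
\mathbb P\big(|\hat\theta_T-\theta^\star|>e^{c_0\log^2T}\big)\ge1-e^{-\pi_T}-\pi_TT^{-c}-CT^{1-K/4}.
$$

In part (i), $\pi_T\asymp(\log T)^\nu$, and the right side tends to one when $K>4$. In part (ii), $\pi_T\to0$, and for large $K$ the right side is eventually at least $\pi_T/2\ge T^{1-\alpha\nu/2-\nu s}$. ∎

## 6. Discussion and Future Directions

When the regressors have only finitely many moments, serial independence cannot be replaced by geometric dependence in the Nagaev bound for ASGD. For $1/\psi<\alpha<1$, the worst-case failure exponent is set by the moments and memory of the regressors, and under polynomial memory also by $\alpha$. Lighter-tailed errors, even Gaussian ones, do not improve it. Under (E), a burn-in recovers a polynomial rate, with an exponent limited by $\alpha\psi-1$.

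Our matching results are on the logarithmic scale and in fixed dimension. We have not settled the endpoint $\kappa=1$ in (2), the boundary $\alpha\nu=2$, or polynomial dependence with $\beta<1$. The proofs also use independence between the errors and the regressors. Fitting an autoregression to its own past violates this condition and is a natural next case.
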